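\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\ov}{\overline}
\newcommand{\vep}{\varepsilon}
\newcommand{\std}{\stackrel{d}{\rightarrow}}
\newcommand{\stp}{\stackrel{\P}{\rightarrow}}
\newcommand{\PRM}{{\rm PRM}}
\newcommand{\MDA}{{\rm MDA}}
\newcommand{\var}{{\rm var}}

\begin{document}
\title[Maxima of independent random walks]{The maxima of independent random walks via Bernstein's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the limit theorems of Mikosch and Yslas for the extremes of $p\to\infty$ iid random walks of length $n$. For regularly varying steps of any index $\alpha>0$, with a growth condition on $p$ if $\alpha\ge2$, Fr\'echet convergence follows from Bernstein's inequality and a union bound over three events. No precise large deviation theorem is used. We include the two Gumbel theorems, in which a large deviation approximation is a hypothesis. For $\alpha>2$ the original Fr\'echet statement needs a correction: its tail limit holds above an explicit level and fails below it. This level is zero exactly when the normalization grows faster than $\sqrt{n\log n}$.
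\end{abstract}
\maketitle

\section{Introduction}
Consider a random walk
\[
S_n=X_1+\cdots+X_n\,,\qquad n\ge1\,,
\]
whose steps are independent copies of a random variable $X$ with distribution $F$ and tail $\ov F=1-F$. Take $p=p_n\to\infty$ independent copies $S_{n1},\ldots,S_{np}$ of $S_n$, and write $Z_n$ and $Z_{ni}$ for suitably centered and scaled versions of $S_n$ and $S_{ni}$. Mikosch and Yslas \cite{MY} gave conditions under which
\begin{equation}\label{eq:conv}
N_p=\sum_{i=1}^p\vep_{Z_{ni}}\std N\,,\qquad n\to\infty\,,
\end{equation}
where $\vep_z$ is the unit mass at $z$ and $N$ is a Poisson random measure with mean measure $\mu$, or $\PRM(\mu)$. The question arises for the diagonal entries of large sample covariance matrices.

Their main result has three parts, which are of two kinds.
\begin{itemize}
\item The two Gumbel theorems (Theorems 4.1 and 4.9 in \cite{MY}) \emph{assume} a normal or a subexponential approximation to the tail of $S_n$. What remains is to insert the norming constants.
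\item The Fr\'echet theorem (Theorem 4.14 in \cite{MY}) assumes only regular variation, centering and a growth rate for $p$. Here the tail of $S_n$ has to be determined. This is done by quoting Nagaev \cite{Nagaev} for tail index $\alpha>2$, and Cline and Hsing \cite{CH} and Denisov et al.\ \cite{DDS} for $\alpha\le2$. The version for vectors quotes Hult et al.\ \cite{HLMS}.
\end{itemize}

We replace all these quotations by one elementary lemma. Call a step \emph{big} if its modulus exceeds the fraction $(\log p)^{-2}$ of the normalization. This cut-off is low enough for Bernstein's inequality to bound the sum of the other steps with the exact Gaussian exponent. It is also high enough for a walk to contain a big step with probability at most $p^{-1+o(1)}$, so that any further factor $p^{-c}$, $c>0$, makes an event negligible among $p$ walks. Consequently every extreme walk is close to its only big step. This gives the upper and the lower tail bound together, for both tails and every $\alpha$, down to Nagaev's threshold with its sharp constant. Besides Bernstein's inequality, the tail estimate uses only Karamata's bounds for truncated moments.

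The Fr\'echet theorem cannot be proved literally as it is stated in \cite{MY}. For $\alpha>2$ its hypothesis admits normalizations of order $\sqrt{n\log n}$, and then its conclusion is false; see Example~\ref{ex:counter}. We prove the conclusion in every case in which it is true under that hypothesis. In the other cases we identify the level $x_0>0$ above which the asserted tail limit holds and below which it fails.

Section~\ref{sec:prelim} fixes the notation and reduces \eqref{eq:conv} to a statement about tails. Section~\ref{sec:ld} contains the lemma on big steps. In Section~\ref{sec:main} we prove the three theorems and the multivariate extension, and we close by comparing the argument with earlier ones.

\section{Preliminaries I}\label{sec:prelim}
\subsection{Regularly varying distributions}
Put $G(u)=\P(|X|>u)$ and $V(u)=\E[|X|^2\1(|X|\le u)]$. The variable $X$ is \emph{regularly varying with index} $\alpha>0$ if, for some $p_\pm\ge0$ with $p_++p_-=1$,
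\[
\P(\pm X>xu)/G(u)\to p_\pm\,x^{-\alpha}\,,\qquad u\to\infty\,,\quad x>0\,.
\]
We then fix a sequence $(a_n)$ with $n\,G(a_n)\to1$. We use the standard facts that $\log G(u)\sim-\alpha\log u$ and, by Karamata's theorem \cite[Sections 1.5--1.6]{BGT},
\begin{equation}\label{eq:karamata}
\begin{aligned}
\E[|X|^k\1(|X|\le u)]&=O(u^kG(u))\,,&&k>\alpha\,,\\
\E[|X|^k\1(|X|>u)]&=O(u^kG(u))\,,&&0<k<\alpha\,,
\end{aligned}
\end{equation}
as $u\to\infty$. Moreover, $K=\sup_{u>0}G(u/2)/G(u)$ is finite, and iteration gives
\begin{equation}\label{eq:doubling}
G(hu)\le K\,h^{-\log_2K}\,G(u)\,,\qquad u>0\,,\quad 0<h\le1\,.
\end{equation}

\subsection{Point process convergence}
Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$, and let $(q_i)$ be independent of them and iid with $\P(q_i=\pm1)=p_\pm$. Two limits $N=\PRM(\mu)$ occur on the real line.
\begin{itemize}
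\item[(G)] The state space is $\R$, $\mu(x,\infty)={\rm e}^{-x}$ and $N=\sum_i\vep_{-\log\Gamma_i}$. We put $B_x=(x,\infty)$, $x\in\R$, and call these sets \emph{tail intervals}.
\item[(F)] The state space is $\{|z|>x_0\}$ for some $x_0\ge0$. The tail intervals are $(x,\infty)$ and $(-\infty,-x)$, $x>x_0$, with $\mu$-measures $p_+x^{-\alpha}$ and $p_-x^{-\alpha}$, and $N$ is the restriction of $\sum_i\vep_{q_i\Gamma_i^{-1/\alpha}}$. We put $B_x=\{|z|>x\}$, $x>x_0$.
\end{itemize}
We understand \eqref{eq:conv} to mean that $\int f\,dN_p\std\int f\,dN$ for each bounded continuous $f$ vanishing outside some $B_x$. This class includes all continuous $f$ with compact support in the state space, so convergence in distribution for the vague topology is implied.

The following criterion is classical; cf.\ Resnick \cite[Theorem 5.3]{Resnick}. We include a direct proof.

\begin{lemma}\label{lem:poisson}
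In either setting the following are equivalent:
\begin{enumerate}
\item[(i)] $p\,\P(Z_n\in I)\to\mu(I)$ for every tail interval $I$;
\item[(ii)] $N_p\std N$;
\item[(iii)] $\P(N_p(I)=0)\to{\rm e}^{-\mu(I)}$ for every tail interval $I$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\P(N_p(I)=0)=(1-\P(Z_n\in I))^p$, (i) and (iii) are equivalent.

Assume (i) and fix $B=B_x$. The binomial variable $N_p(B)$ has a Poisson limit with mean $\mu(B)$. Given $N_p(B)=k$, the $k$ points in $B$ are iid with law $\P(Z_n\in\cdot\mid Z_n\in B)$, which tends weakly to $\mu(\cdot\cap B)/\mu(B)$. A Poisson number of iid points with these limiting laws is a $\PRM(\mu)$ on $B$. Summing over $k$ gives (ii).

Assume (ii). Enclose $\1_I$ between two continuous functions that agree except near the endpoint of $I$. As $\mu$ has no atoms, $N_p(I)\std N(I)$, whence (iii).
\end{proof}

In setting (G), statement (iii) says that $\max_{i\le p}Z_{ni}$ converges in law to the Gumbel distribution $\Lambda(x)=\exp(-{\rm e}^{-x})$.

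\section{Preliminaries II: one big step}\label{sec:ld}
We recall Bernstein's inequality \cite[Sections 2.7--2.8]{BLM}. If $W_1,\ldots,W_n$ are independent and centered, $|W_t|\le M$ and $\sum_t\E[W_t^2]\le v$, then
\[
\P\Big(\Big|\sum_{t=1}^nW_t\Big|>u\Big)\le2\exp\Big(-\frac{u^2}{2v+2Mu/3}\Big)\,,\qquad u>0\,.
\]

For each $n$ let $\xi_1,\ldots,\xi_n$ be iid, with a law that may depend on $n$, and let $\beta_n$ be a constant. Write
\[
U_n=\sum_{t=1}^n\xi_t-\beta_n\,,\qquad h=(\log p)^{-2}\,,\qquad Y_t=\xi_t\,\1(|\xi_t|\le h)\,,
\]
and call $\xi_t$ \emph{big} if $|\xi_t|>h$.

\begin{lemma}\label{lem:big}
Suppose that $p\to\infty$ and, for some $x_0\in[0,\infty)$,
\begin{enumerate}
\item[(A1)] $\pi_n:=n\,\P(|\xi_1|>h)\le p^{-1+o(1)}$,
\item[(A2)] $n\,\E[Y_1]-\beta_n\to0$,
\item[(A3)] $\limsup_{n\to\infty}2n\,\E[|Y_1|^2]\,\log p\le x_0^2$.
\end{enumerate}
Fix $\eta>0$. Outside an event of probability $o(1/p)$, either no step is big and $|U_n|\le x_0+\eta$, or exactly one step $\xi_t$ is big and $|U_n-\xi_t|\le\eta$. In particular, for large $n$, outside this event and for all $y>x_0+\eta$,
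\begin{equation}\label{eq:sandwich}
\max_{t\le n}\xi_t>y+\eta\quad\Longrightarrow\quad U_n>y\quad\Longrightarrow\quad\max_{t\le n}\xi_t>y-\eta\,.
\end{equation}
\end{lemma}
\begin{proof}
Put $T=\sum_tY_t-\beta_n$, so that $U_n$ is $T$ plus the big steps, and put $s=x_0+\eta/2$. We have $\E[T]\to0$, $h\log p\to0$ and $s>x_0$. Hence Bernstein's inequality with $M=2h$ gives, for fixed $u>0$ and large $n$,
\begin{equation}\label{eq:small}
\P(|T|>u)\le2\exp\Big(-\frac{(u-o(1))^2}{2n\E[|Y_1|^2]+4hu/3}\Big)\le p^{-u^2/s^2}\,.
\end{equation}
If $\xi_t$ is big, then $T$ equals $T-Y_t$. The latter variable is independent of $\xi_t$ and is always within $h\le\eta/2$ of $T$. Therefore
\begin{align*}
\P(\text{at least two steps are big})&\le\pi_n^2\le p^{-2+o(1)}\,,\\
\P(|T|>x_0+\eta)&\le p^{-(x_0+\eta)^2/s^2}\,,\\
\P(\text{some step is big},\ |T|>\eta)&\le\pi_n\,\P(|T|>\eta/2)\le p^{-1-\eta^2/(4s^2)+o(1)}\,.
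\end{align*}
Each bound is $o(1/p)$, and outside these three events the claim holds.
\end{proof}

To evaluate the outer events in \eqref{eq:sandwich}, note that for any sequence $(y_n)$,
\begin{equation}\label{eq:max}
np\,\P(\xi_1>y_n)\to\lambda\in[0,\infty)\quad\Longrightarrow\quad p\,\P\big(\max_{t\le n}\xi_t>y_n\big)\to\lambda\,,
\end{equation}
because $n\theta-(n\theta)^2\le1-(1-\theta)^n\le n\theta$ for $\theta\in[0,1]$.

\section{Main results}\label{sec:main}
\subsection{Gumbel convergence under the normal approximation}
The tail computations in the next two theorems are those of \cite{MY}. They need no simplification, and we write them out so that all three parts are proved here.

\begin{theorem}[Theorem 4.1 in \cite{MY}]\label{thm:normal}
Let $\E[X]=0$ and $\var(X)=1$, and let $\ov\Phi$ be the standard normal tail. Suppose that, for some $\gamma_n\to\infty$,
\[
\sup_{0\le x<\gamma_n}\Big|\frac{\P(S_n/\sqrt n>x)}{\ov\Phi(x)}-1\Big|\to0\,,
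\]
and that $p\to\infty$ with $p<\exp(\gamma_n^2/2)$. Put
\[
d_p=\sqrt{2\log p}-\frac{\log\log p+\log4\pi}{2\sqrt{2\log p}}\,,\qquad Z_n=d_p\Big(\frac{S_n}{\sqrt n}-d_p\Big)\,.
\]
Then the following three equivalent statements hold:
\begin{equation}\label{eq:gumbel}
\begin{gathered}
p\,\P(Z_n>x)\to{\rm e}^{-x}\,,\quad x\in\R\,;\\
N_p\std\sum_{i\ge1}\vep_{-\log\Gamma_i}\,;\qquad\max_{i\le p}Z_{ni}\std\Lambda\,.
\end{gathered}
\end{equation}
\end{theorem}
\begin{proof}
With $\ell=\sqrt{2\log p}$ we have
\[
u:=d_p+x/d_p=\ell-\big(\log(\sqrt{2\pi}\,\ell)-x+o(1)\big)/\ell\,.
\]
Thus $0<u<\ell<\gamma_n$ for large $n$, and $u^2/2=\log p-\log(\sqrt{2\pi}\,\ell)+x+o(1)$. By the hypothesis and Mills' ratio,
\[
p\,\P(Z_n>x)\sim p\,\ov\Phi(u)\sim p\,{\rm e}^{-u^2/2}/(\sqrt{2\pi}\,u)\to{\rm e}^{-x}\,.
\]
Now apply Lemma~\ref{lem:poisson}.
\end{proof}

\subsection{Gumbel convergence under the subexponential approximation}
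We write $F\in\MDA(\Lambda)$ if there are $c_k>0$ and $d_k\in\R$ with $k\,\ov F(d_k+xc_k)\to{\rm e}^{-x}$ for all $x\in\R$.

\begin{theorem}[Theorem 4.9 in \cite{MY}]\label{thm:subexp}
Let $F\in\MDA(\Lambda)$ have a finite mean, as every subexponential distribution on $[0,\infty)$ in $\MDA(\Lambda)$ does. Suppose that
\[
\sup_{x>\gamma_n}\Big|\frac{\P(S_n-\E[S_n]>x)}{n\,\ov F(x)}-1\Big|\to0\,,
\]
that $p\to\infty$, and that for each $x<0$ we have $d_{np}+xc_{np}>\gamma_n$ for large $n$. Then the equivalent statements \eqref{eq:gumbel} hold for $Z_n=(S_n-\E[S_n]-d_{np})/c_{np}$.
\end{theorem}
\begin{proof}
By monotonicity the last hypothesis extends to all $x\in\R$. Hence $p\,\P(Z_n>x)\sim np\,\ov F(d_{np}+xc_{np})\to{\rm e}^{-x}$, and Lemma~\ref{lem:poisson} applies.
\end{proof}

For lognormal steps, Lemma~\ref{lem:big} gives this conclusion without any large deviation result.

\begin{example}
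Let $X$ be standard lognormal and $\log p\ge\kappa(\log n)^2$ for some $\kappa>1/8$; Example 4.12 in \cite{MY} gives the sufficient value $\kappa=1$. With $L=\sqrt{2\log(np)}$, the usual constants satisfy $d_{np}\sim{\rm e}^L$ and $c:=c_{np}=d_{np}/L$. Take $\xi_t=X_t/c$ and $\beta_n=\E[S_n]/c$.

Since $\log n\le L/\sqrt{2\kappa}$ and $1/\sqrt{2\kappa}<2$, we have $\log p\sim L^2/2$ and $n\log p=o(c^2)$. This gives (A3) with $x_0=0$. From $\log(hc)=L-O(\log L)$ we get $\pi_n=n\ov\Phi(\log(hc))\le p^{-1}{\rm e}^{O(L\log L)}$, which gives (A1). The Cauchy--Schwarz inequality bounds the expression in (A2) in modulus by $(\pi_n\,n\E[X^2]/c^2)^{1/2}\to0$.

By \eqref{eq:sandwich} with $y=L+x$ and \eqref{eq:max}, all limit points of $p\,\P(Z_n>x)$ lie in $[{\rm e}^{-x-\eta},{\rm e}^{-x+\eta}]$. Letting $\eta\downarrow0$ proves \eqref{eq:gumbel}.
\end{example}

\subsection{Fr\'echet convergence for regularly varying steps}
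Let $X$ be regularly varying with index $\alpha>0$, and let $\E[X]=0$ if $\alpha>1$. Put $b_n=n\,\E[X\1(|X|\le a_n)]$ if $\alpha=1$ and $b_n=0$ otherwise. Define $x_0=0$ for $\alpha\le2$ and, with $\sigma^2=\var(X)$,
\begin{equation}\label{eq:x0}
x_0=\limsup_{n\to\infty}\frac{\sqrt{(\alpha-2)\,\sigma^2\,n\log n}}{a_{np}}\qquad\text{for }\alpha>2\,.
\end{equation}

\begin{theorem}[Theorem 4.14 in \cite{MY}, corrected]\label{thm:frechet}
In this setting let $p\to\infty$. If $\alpha=2$, assume $n\,a_{np}^{-2}\,V(a_{np})\log p\to0$. If $\alpha>2$, assume $x_0<\infty$. Then $Z_n=(S_n-b_n)/a_{np}$ satisfies
\begin{equation}\label{eq:frechet}
p\,\P(\pm Z_n>x)\to p_\pm\,x^{-\alpha}\,,\qquad x>x_0\,.
\end{equation}
Equivalently, $N_p\std\sum_i\vep_{q_i\Gamma_i^{-1/\alpha}}$ on $\{|z|>x_0\}$. In particular,
\[
\P\big(\max_{i\le p}Z_{ni}\le x\big)\to\exp(-p_+x^{-\alpha})\,,\qquad x>x_0\,.
\]
\end{theorem}
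\begin{proof}
Write $a=a_{np}$, so that $nG(a)\sim1/p$. We apply Lemma~\ref{lem:big} with $\xi_t=X_t/a$ and $\beta_n=b_n/a$, so that $U_n=Z_n$.

(A1) is immediate from \eqref{eq:doubling}, since $1/h$ is a power of $\log p$.

(A2). As $nG(ha)\to0$ and $nG(a_n)\to1$, we have $a_n\le ha$ for large $n$. Hence
\[
\big|n\E[X\1(|X|\le ha)]-b_n\big|\le\big|n\E[X\1(|X|\le a_n)]-b_n\big|+ha\,nG(a_n)\,.
\]
The first term on the right vanishes for $\alpha=1$. Otherwise it is $O(a_n)$ by \eqref{eq:karamata}, where $\E[X]=0$ is used for $\alpha>1$. So $n\E[Y_1]-\beta_n=O(h)\to0$.

(A3). We have $n\E[Y_1^2]\le nV(a)/a^2$. For $\alpha<2$ this is $O(1/p)$ by \eqref{eq:karamata}, and for $\alpha=2$ it is $o(1/\log p)$ by assumption. For $\alpha>2$ it is at most $\sigma^2/r$, where $r=a^2/n$ and $\log n=O(r)$. Since $\log p=(\alpha+o(1))\log a-\log n$ and $2\log a=\log n+\log r$,
\begin{equation}\label{eq:var}
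\frac{2\sigma^2\log p}{r}=(\alpha-2)\,\sigma^2\,\frac{\log n}{r}+o(1)\,,
\end{equation}
and the upper limit of the right-hand side is $x_0^2$.

Now let $x>x_0$ and $0<\eta<x-x_0$. Regular variation gives $np\,\P(\xi_1>y)\to p_+y^{-\alpha}$ for $y>0$. By \eqref{eq:sandwich} and \eqref{eq:max}, all limit points of $p\,\P(Z_n>x)$ lie between $p_+(x+\eta)^{-\alpha}$ and $p_+(x-\eta)^{-\alpha}$. Let $\eta\downarrow0$, and replace $X$ by $-X$ for the left tail. This proves \eqref{eq:frechet}, and Lemma~\ref{lem:poisson} gives the rest.
\end{proof}

\begin{remark}
The hypotheses of \cite{MY} imply those of Theorem~\ref{thm:frechet}. For $\alpha<2$ neither statement restricts $p\to\infty$. For $\alpha=2$ it is assumed in \cite{MY} that $\sup_{x>a_{np}}p^\delta nx^{-2}V(x)\to0$ for some $\delta>0$; take $x=2a_{np}$. For $\alpha>2$ it is assumed that
\begin{equation}\label{eq:MY}
a_{np}\ge\sqrt{(\alpha-2+\delta)\,n\log n}\qquad\text{for some }\delta>0\,,
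\end{equation}
so $x_0<\infty$. The explicit rates $p\ge n^{\alpha/2-1+\gamma}$, $\gamma>0$, of Remark 4.15 in \cite{MY} give $x_0=0$.
\end{remark}

\begin{remark}
The proof also yields the part of Nagaev's theorem that it replaces. Let $\alpha>2$, $c>(\alpha-2)\sigma^2$ and $x_n\ge\sqrt{c\,n\log n}$. Take $p=\lceil1/(nG(x_n))\rceil\to\infty$. The definition of $a$ entered only through $nG(a)\sim1/p$, so we may use $a=x_n$, and then $x_0<1$. At $x=1$ we obtain $\P(\pm S_n>x_n)/(nG(x_n))\to p_\pm$. Since $(x_n)$ is arbitrary, the convergence is uniform in this range.
\end{remark}

\subsubsection{The level $x_0$ cannot be lowered}
In \cite{MY}, the limit in \eqref{eq:frechet} is asserted under \eqref{eq:MY} for all $x>0$. The next result shows that this is true only if $x_0=0$. It could be deduced from the normal part of Nagaev's theorem, but the central limit theorem is enough.

\begin{proposition}\label{prop:sharp}
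In Theorem~\ref{thm:frechet}, let $\alpha>2$ and $0<x<x_0<\infty$. Along any subsequence that attains the upper limit in \eqref{eq:x0},
\[
p\,\P(\pm Z_n>x)\to\infty\qquad\text{and}\qquad\max_{i\le p}Z_{ni}\std\max\big(x_0,(p_+/\Gamma_1)^{1/\alpha}\big)\,.
\]
\end{proposition}
\begin{proof}
Fix $z>0$ and put $m=\lceil x^2a_{np}^2/(z^2\sigma^2n)\rceil$. Along the subsequence, $m$ is of order $\log n$, and $m\sim2x^2(zx_0)^{-2}\log p$ by \eqref{eq:var}. Cut the walk into $m$ blocks whose lengths differ by at most one. By the central limit theorem, each block sum exceeds $z\sigma\sqrt{n/m}$ with probability $\ov\Phi(z)+o(1)$. If all of them do, then $S_n>z\sigma\sqrt{nm}\ge xa_{np}$. Hence
\[
\P(Z_n>x)\ge\big(\ov\Phi(z)+o(1)\big)^m=p^{-\rho(z)x^2/x_0^2+o(1)}\,,
\]
where $\rho(z)=-2z^{-2}\log\ov\Phi(z)\to1$ as $z\to\infty$. Choose $z$ with $\rho(z)x^2<x_0^2$. The left tail is treated in the same way. The distribution function of the maximum thus tends to zero below $x_0$, and Theorem~\ref{thm:frechet} gives its limit above $x_0$.
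\end{proof}

\begin{example}\label{ex:counter}
Let $X$ be symmetric with $G(u)=\min(1,u^{-4}/4)$. Then $\alpha=4$, $\sigma^2=1$, and we can take $a_n=(n/4)^{1/4}$. For $p=\lceil64\,n(\log n)^2\rceil$, condition \eqref{eq:MY} holds for every $\delta\le2$, and $a_{np}^2\sim4n\log n$. So $x_0=1/\sqrt2$, and $p\,\P(S_n>xa_{np})\to\infty$ for $0<x<1/\sqrt2$.
\end{example}

\subsubsection{Extension to random vectors}
Let $X$ take values in $\R^d$, equipped with any norm $|\cdot|$, and define $G$, $V$ and $(a_n)$ as before. Regular variation with index $\alpha$ and limit measure $\mu$ means that $\P(X/u\in A)/G(u)\to\mu(A)$ for all $\mu$-continuity sets $A$ bounded away from $0$. Here $\mu$ is finite on sets bounded away from $0$, and $\mu(t\,\cdot)=t^{-\alpha}\mu(\cdot)$ for $t>0$.

\begin{theorem}[Theorem 4.19 in \cite{MY}]
Let $X$ be regularly varying in this sense, $p\to\infty$, $a=a_{np}$ and $Z_n=S_n/a\stp0$. If $\alpha\ge2$, assume that $n\log n=o(a^2)$ when $\E[|X|^2]<\infty$, and that $nV(a)\log a=o(a^2)$ otherwise. Then $N_p$ converges in distribution to a $\PRM(\mu)$ on $\R^d\setminus\{0\}$.
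\end{theorem}
\begin{proof}
For $x_0=0$ the dichotomy of Lemma~\ref{lem:big} holds for vectors. Indeed, Bernstein's inequality in each coordinate makes $\P(|T|>u)$ smaller than any negative power of $p$. So \eqref{eq:small} holds, and the rest of that proof is unchanged.

Take $\xi_t=X_t/a$ and $\beta_n=0$. Condition (A1), and (A3) for $\alpha<2$, hold as before. For $\alpha\ge2$, (A3) follows from the assumptions and $\log p=O(\log a)=O(\log n+\log(a^2/n))$. By (A1), $Z_n=\sum_tY_t$ with probability tending to one, while $\sum_tY_t-n\E[Y_1]\stp0$ by Chebyshev's inequality. Hence $Z_n\stp0$ gives (A2).

Let $A$ be a $\mu$-continuity set bounded away from $0$. Let $A^\eta$ be its closed $\eta$-neighborhood, and $A_\eta$ the set of points at distance more than $\eta$ from $A^c$. For small $\eta$ and large $n$, outside an event of probability $o(1/p)$,
\[
\text{some }\xi_t\in A_\eta\quad\Longrightarrow\quad Z_n\in A\quad\Longrightarrow\quad\text{some }\xi_t\in A^\eta\,.
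\]
By the portmanteau theorem and the inequality following \eqref{eq:max}, all limit points of $p\,\P(Z_n\in A)$ lie in $[\mu(A_\eta),\mu(A^\eta)]$. Letting $\eta\downarrow0$ gives $p\,\P(Z_n\in A)\to\mu(A)$. The proof that (i) implies (ii) in Lemma~\ref{lem:poisson} now applies to the sets $B_x=\{|z|>x\}$, $x>0$.
\end{proof}

\subsection{Related work}
The tail asymptotics behind Theorem~\ref{thm:frechet} are classical. They go back to Heyde \cite{Heyde} and to A.V.\ and S.V.\ Nagaev; see \cite{Nagaev}. Sorting outcomes by the number of big steps is also an old idea. In random matrix theory it appears as the fact that a row has at most one large entry; see Soshnikov \cite{Soshnikov}. Heiny and Mikosch \cite{HM} use this fact, and also derive point process convergence for iid sums from large deviations. Our contribution is the observation that, with the cut-off $(\log p)^{-2}$, the single bound \eqref{eq:small} handles the walks with no big step and those with one, without losing the sharp constant.

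The closest argument in form is that of Pinelis \cite{Pinelis}. He combines the same sorting with Chebyshev's inequality and an integration over the size of the big step. His note treats $\alpha<2$ and symmetric steps with a density of order $|u|^{-1-\alpha}$. Lemma~\ref{lem:big} needs neither these restrictions nor that integration.

The closest in scope is that of Cline and Hsing \cite{CH}, who cover all $\alpha$ as well as more general tails. Our condition for $\alpha=2$ is essentially that of their Theorem 3.2, and a logarithmic fraction of the level already occurs in their proof. They truncate just below the level, so they must also estimate the moment generating function over the intermediate step sizes. This requires tuning several auxiliary sequences, and the lower bound is proved separately. Their Theorem 3.3 covers, for $\alpha>2$, the case $x_0=0$. In Lemma~\ref{lem:big} the intermediate sizes cost only the product $\pi_n\P(|T|>\eta/2)$.

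Denisov et al.\ \cite{DDS} treat general subexponential steps. They truncate on the scale of the ordinary fluctuations, work with four auxiliary sequences and bound the contribution of $k$ big steps for every $k$. Berger et al.\ \cite{BBY} use exponential tilting and a Fuk--Nagaev inequality to describe the transition between the normal and the big-step regime. Their results are finer than ours, which say nothing about the point $x=x_0$. Finally, a truncated Fr\'echet limit with an atom, similar to that in Proposition~\ref{prop:sharp}, was found for decoupled random walks by Iksanov et al.\ \cite[Theorem 1.5]{IKW}.

\end{document}
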